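\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Why One Half? Half-Thresholding is Asymptotically the Sparsest Minimax Estimator of a Large Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a normal linear regression model with grouped regressors and a block orthogonal design. The half-thresholding estimator of Paul, Ghosh and Chakrabarti reports the posterior mean of a group under a global-local $g$-prior if its shrinkage weight exceeds one half, and zero otherwise. We ask what distinguishes the cut-off one half. Let $\alpha_m$ be the smallest probability of selecting an inactive group of size $m$, among all estimators whose risk for that group never exceeds that of least squares. We show that
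\[
\log\frac1{\alpha_m}=\frac{1-\log 2}{2}\,m+\frac14\sqrt{6m\{\log m+2-\log(48\pi)+o(1)\}} .
\]
For all large $m$, the half-thresholding estimator with a suitable global parameter dominates least squares at every parameter value, and it selects an inactive group with probability $(1+o(1))\alpha_m$. No other fixed cut-off does this. More generally, $B/(1+B)$ is the unique optimal cut-off when the risk may be $B$ times that of least squares. We deduce a necessary and sufficient condition on the group sizes under which false selections can be made to vanish within such a risk bound.
\end{abstract}

\section{Introduction}

When the regressors of a linear model come in groups, a procedure is usually given two jobs. It should discard the irrelevant groups, and it should estimate every group well, whether its coefficients are zero, small or large. We study the conflict between these jobs in the model
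\begin{equation}
\mathbf{y}=\sum_{g=1}^{G}\bX_g\bb_g+\boldsymbol{\epsilon},\qquad \boldsymbol{\epsilon}\sim\mathcal N_n(\mathbf 0,\sigma^2I_n).\tag{1.1}
\end{equation}
Here $\bX_g$ is an $n\times m_g$ matrix of rank $m_g$, $\bX_g^\T\bX_h=\mathbf 0$ for $g\ne h$, and $\sigma^2$ is known. A group is called active if $\bb_g\ne\mathbf 0$.

Global-local priors do not produce exact zeros, so they need a selection rule. Carvalho et al.\ (2010) \cite{cps} proposed to select a normal mean when its posterior shrinkage weight exceeds one half, by analogy with a posterior inclusion probability. The testing risk of this rule was studied by Datta and Ghosh (2013) \cite{dg}, Ghosh et al.\ (2016) \cite{gtgc} and Paul et al.\ (2025) \cite{pgc25}. Other horseshoe rules, calibrated for the false discovery rate, are given by Banerjee et al.\ (2026) \cite{bcv}. Tang et al.\ (2018) \cite{tang} turned the rule into the half-thresholding (HT) estimator. Paul, Ghosh and Chakrabarti (2023) \cite{pgc}, whose paper is our starting point, extended it to (1.1) through a global-local $g$-prior and proved its oracle property for groups of bounded size. See He and Wand (2024) \cite{hw} for a related grouped rule. The justification of the rule in \cite{pgc} is that the weight tends to zero for inactive groups and to one for active groups. That argument supports every cut-off in $(0,1)$ equally, and Salomond (2017) \cite{sal} indeed obtains testing bounds for a general cut-off.

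A second literature concerns the worst-case risk of estimators that select. In fixed dimension, consistent selection forces an unbounded maximal risk relative to least squares, as shown by Leeb and P\"otscher (2008) \cite{lp}; see also Yang (2005) \cite{yang}. Some selection is free, however. If $Z\sim\mathcal N_m(\theta,I_m)$, the positive-part estimator $(1-k/\|Z\|^2)_+Z$ of Baranchik (1964) \cite{bar} is minimax for $0<k\le2(m-2)$. Sclove et al.\ (1972) \cite{smr} used positive-part estimators to improve on pretest estimators, and Cai (1999) \cite{cai} applied them to blocks of logarithmic length. Zhou and Hwang (2005) \cite{zh} and Maruyama (2014) \cite{mar} constructed minimax estimators that threshold single coordinates. The minimax estimators of \cite{bar,zh,mar} discard the whole vector only when $\|Z\|^2\le2(m-2)$. We know of no result that says how far a minimax estimator can go in this direction.

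We therefore ask two questions. \emph{How rarely can an estimator select an inactive group if it must never be worse than least squares? And is there any frequentist reason to put the cut-off at one half?} The answer to the first turns out to settle the second.

Our contributions are the following. First, we find the smallest false selection probability of a minimax estimator of a large group up to a factor $1+o(1)$. It is smaller, by the factor $\exp\{-(1+o(1))\sqrt{(3/8)m\log m}\}$, than the limit of what can be certified by a pointwise bound on Stein's unbiased risk estimate. Second, the HT estimator attains it for every prior in the class of \cite{pgc}. Third, one half is the only cut-off that does so. A larger cut-off is never minimax, and a smaller one makes more false selections. These results extend to a risk budget of $B\ge1$ times the least squares risk, for which the optimal cut-off has odds $B$. Finally, we draw the consequences for selection among many groups, including the empirical Bayes and full Bayes forms of the rule.

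Optimizing at one point under a bound on the maximal risk is an idea of Hodges and Lehmann (1952) \cite{hl} and Bickel (1983) \cite{bic}, whose objective is a risk and not a selection probability. Our lower bound uses uniform priors on spheres, a classical device in shrinkage theory; see Beran (1996) \cite{ber} and Marchand and Perron (2001) \cite{mp}.

Section 2 describes the prior, the estimators and the optimization problem. Section 3 states the main results, Section 4 contains the proofs, and Section 5 concludes.

\subsection{Notation}
The standard normal density and upper tail are $\phi$ and $\bar\Phi$. For positive sequences, $a_m\sim b_m$ means $a_m/b_m\to1$. We put
\[
H(x)=\tfrac12(x-1-\log x),\qquad \ell=\sqrt{m\log m},\qquad \varepsilon_m=(\log m)^2/\sqrt m .
\]
The letter $C$ denotes a positive constant that may change from line to line. Constants, error terms and the phrase ``for large $m$'' may depend on the local prior, on $B$, and on other quantities declared to be fixed. They never depend on $\tau$, $\bb$, $G$ or the design. The set of active groups is $\cA$.

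\section{The Prior and the Thresholding Estimators}

\subsection{Hierarchical form}
The prior of \cite{pgc} takes, independently over groups,
\begin{equation}
\bb_g\mid\lambda_g,\tau\sim\mathcal N_{m_g}\big(\mathbf 0,\lambda_g^2\tau^2\sigma^2(\bX_g^\T\bX_g)^{-1}\big),\qquad \pi(\lambda_g^2)=(\lambda_g^2)^{-a-1}L(\lambda_g^2).\tag{2.1}
\end{equation}
Throughout, $0<\tau\le1$ and the following condition holds.

\medskip\noindent\textbf{Assumption 1.} $a>0$, $\ \sup_{x>0}L(x)<\infty$ and $\inf_{x\ge1/2}L(x)>0$.

\medskip\noindent In \cite{pgc} the lower bound is imposed on some half-line $[t_0,\infty)$. Moving a constant factor from $\lambda_g$ to $\tau$ gives $t_0=1/2$. We need neither $a\ge1/2$ nor slow variation of $L$. The horseshoe has $a=1/2$ and $L(x)\propto x/(1+x)$.

Let $\widehat\bb_g$ be the least squares estimator, and put
\[
Z_g=(\bX_g^\T\bX_g)^{1/2}\widehat\bb_g/\sigma,\qquad \theta_g=(\bX_g^\T\bX_g)^{1/2}\bb_g/\sigma,\qquad W_g=\|Z_g\|^2,\qquad r_g=\|\theta_g\|^2 .
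\]
The $Z_g$ are independent $\mathcal N_{m_g}(\theta_g,I_{m_g})$ vectors. The loss $\|\bX_g(\widetilde\bb_g-\bb_g)\|^2/\sigma^2$ becomes squared error for $\theta_g$. Least squares has constant risk $m_g$, which is the minimax value. We drop the index $g$ when one group is considered. The symbols $P_r$, $E_r$ and $f_r$ refer to the law and density of $W$, which is noncentral $\chi^2_m$ with mean $m+r$.

\subsection{Thresholding at a general cut-off}
Let $\kappa=1/(1+\lambda^2\tau^2)$. Given $W=w$, the likelihood of $\kappa$ is proportional to $\kappa^{m/2}e^{-\kappa w/2}$. The posterior mean of $\theta$ is $s_\tau(W)Z$, where
\begin{equation}
s_\tau(w)=E(1-\kappa\mid w),\qquad s_\tau'(w)=\tfrac12\operatorname{Var}(\kappa\mid w)\in(0,\tfrac18].\tag{2.2}
\end{equation}
Also $s_\tau(w)\to1$ as $w\to\infty$, and $s_\tau(w)$ is continuous in $\tau$ by dominated convergence. For a \emph{cut-off} $c\in(0,1)$ define
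\begin{equation}
\delta_{c,\tau}(Z)=s_\tau(W)\,\one\{s_\tau(W)>c\}\,Z.\tag{2.3}
\end{equation}
This estimator selects the group when $W$ exceeds the \emph{threshold} $t=\inf\{w\ge0:s_\tau(w)>c\}$. The HT estimator of \cite{pgc} is $\delta_{1/2,\tau}$, transformed back to the scale of $\bb_g$.

\subsection{The sparsest estimator within a risk budget}
Fix $B\ge1$. Let $\cC_m(B)$ be the class of all estimators $\delta$, randomized or not, with $E_\theta\|\delta-\theta\|^2\le Bm$ for every $\theta\in\mathbb R^m$. Thus $\cC_m(1)$ is the class of minimax estimators. Our object is
\begin{equation}
\alpha_m(B)=\inf\{P_0(\delta\ne0):\delta\in\cC_m(B)\}.\tag{2.4}
\end{equation}

A rough calculation suggests the answer. For large $m$ we have $W\approx m+r$. Reporting zero costs $r$, which is affordable until $r=Bm$. At that point the best multiple of $Z$ is about $r/(m+r)=B/(1+B)$. An estimator that stays at zero as long as possible should therefore jump from $0$ to $BZ/(1+B)$. The estimator (2.3) jumps from $0$ to $cZ$, whatever the value of $\tau$.

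To obtain a rigorous bound, let $M(x)=E\exp(x\omega_1)$ with $\omega$ uniform on the unit sphere of $\mathbb R^m$. Let $A=M'/M$, and put
\[
\Lambda_r(w)=\frac{f_r(w)}{f_0(w)}=e^{-r/2}M(\sqrt{rw}),\qquad h_r(w)=\sqrt{rw}\,A(\sqrt{rw}),\qquad \gamma_r(w)=\frac{h_r(w)^2}{w}.
\]
If $\theta$ is uniform on the sphere $\|\theta\|^2=r$, then $Z$ has density $\Lambda_r(W)$ with respect to $\mathcal N_m(0,I_m)$, and the posterior mean of $\theta$ is $h_r(W)Z/W$. Since $\log M$ is even and convex and $A\le1$, both $\Lambda_r$ and $\gamma_r$ are nondecreasing, and $0\le\gamma_r\le r$. Define
\begin{equation}
R_*(r,t)=r-E_r[\gamma_r(W)\one\{W>t\}],\qquad t_m=\sup\{t\ge0:R_*(r,t)\le Bm\ \text{for all } r\ge0\}.\tag{2.5}
\end{equation}
Here $R_*(r,t)$ is the least Bayes risk, under the spherical prior, of an estimator that vanishes on $\{W\le t\}$.

\begin{proposition}
For every $m\ge1$ and $B\ge1$, the supremum in (2.5) is finite and attained, and $\alpha_m(B)\ge P_0(W>t_m)>0$.
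\end{proposition}

\section{Main Theoretical Results}

The results involve the constants
\[
c_B=\frac{B}{1+B},\qquad v=2+4B,\qquad D_B=\frac{2\pi v}{(eBc_B)^2}.
\]
For minimax estimators these are $c_1=1/2$, $v=6$ and $D_1=48\pi/e^2$.

\subsection{The smallest false selection probability}
The bound of Proposition 1 allows a different estimator for each value of $r$. It is nevertheless asymptotically exact.

\begin{theorem}
Fix $B\ge1$. As $m\to\infty$,
\begin{equation}
t_m=(1+B)m+\sqrt{vm\{\log(m/D_B)+o(1)\}}.\tag{3.1}
\end{equation}
For large $m$,
\begin{equation}
P_0(W>t_m)\le\alpha_m(B)\le e^{\varepsilon_m/2}P_0(W>t_m).\tag{3.2}
\end{equation}
Consequently
\begin{equation}
\log\frac1{\alpha_m(B)}=\frac{B-\log(1+B)}{2}\,m+\frac{c_B}{2}\sqrt{vm\{\log(m/D_B)+o(1)\}}.\tag{3.3}
\end{equation}
\end{theorem}

\begin{remark}
The usual proof of minimaxity shows that the unbiased risk estimate $\|\delta(z)-z\|^2+2\operatorname{div}\delta(z)-m$ of Stein (1981) \cite{stein} is at most $m$ almost everywhere. The divergence of a weakly differentiable $\delta$ vanishes almost everywhere on $\{\delta=0\}$, so the estimate equals $\|z\|^2-m$ there. Every estimator certified in this way therefore has $P_0(\delta\ne0)\ge P_0(W>2m)$. For $B=1$ this accounts for the first term of (3.3), which Baranchik's estimator already attains, but for none of the second.
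\end{remark}

\subsection{Optimality and uniqueness of the cut-off}

\begin{theorem}
Fix $B\ge1$ and a prior satisfying Assumption 1. For large $m$ there is $\tau_m\in(0,1)$, with $2a\log\tau_m=\log\alpha_m(B)+O(\log m)$, such that the following hold.
\begin{enumerate}
\item[(a)] $E_\theta\|\delta_{c_B,\tau}-\theta\|^2<Bm$ for all $\tau\in[\tau_m,1]$ and all $\theta\in\mathbb R^m$.
\item[(b)] The threshold of $\delta_{c_B,\tau_m}$ is $t_m-\varepsilon_m$, and $P_0(\delta_{c_B,\tau_m}\ne0)\le e^{\varepsilon_m/2}\alpha_m(B)$.
\end{enumerate}
In particular, for $B=1$, the HT estimator $\delta_{1/2,\tau_m}$ dominates least squares, and its false selection probability is $(1+o(1))\alpha_m(1)$.
\end{theorem}

\begin{remark}
Part (a) has no remainder term. Part (b) concerns the ratio of two exponentially small probabilities, and not only their logarithms. Together with Proposition 1, it also shows that the largest ball about the origin on which a member of $\cC_m(B)$ can vanish has squared radius $t_m+o(1)$. The value $\tau_m$ is the largest root in $(0,1]$ of $s_\tau(t_m-\varepsilon_m)=c_B$. It does not involve the number of active groups.
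\end{remark}

One might hope to compensate for a different cut-off by retuning $\tau$. This is not possible.

\begin{theorem}
Fix $B\ge1$, a prior satisfying Assumption 1, and $c\in(0,1)$.
\begin{enumerate}
\item[(a)] If $c>c_B$, then for large $m$ there is no $\tau\in(0,1]$ with $\delta_{c,\tau}\in\cC_m(B)$.
\item[(b)] If $c<c_B$, then
\[
\liminf_{m\to\infty}\ \inf_{\tau:\ \delta_{c,\tau}\in\cC_m(B)}\frac{P_0(\delta_{c,\tau}\ne0)}{\alpha_m(B)}\ \ge\ \exp\Big\{\frac{4(c_B-c)^3}{3c_B}\Big\}>1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Consequences for group selection}
We return to (1.1), where $G$, the $m_g$ and $\bb$ may vary with $n$. An estimator $\widetilde\bb$ \emph{respects the budget $B$} if
\[
E_{\bb}\|\bX_g(\widetilde\bb_g-\bb_g)\|^2\le Bm_g\sigma^2\qquad\text{for all $g$ and all $\bb$}.
\]
Each $\widetilde\bb_g$ may use all of the data. Let $V$ be the number of inactive groups with $\widetilde\bb_g\ne\mathbf 0$.

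We call $\widetilde\bb$ an \emph{oracle} if two conditions hold. The expected number of misclassified groups tends to zero, which is the form of selection consistency proved in \cite{pgc}. Also, if $\cA\ne\emptyset$, then $\boldsymbol\xi^\T(\bX_\cA^\T\bX_\cA)^{1/2}(\widetilde\bb_\cA-\bb_\cA)\to\mathcal N(0,\sigma^2)$ in distribution for every sequence of unit vectors $\boldsymbol\xi$. We use the signal condition
\begin{equation}
\sum_{g\in\cA}m_g^2/r_g\to0.\tag{S}
\end{equation}
It holds, for example, if $\sum_{g\in\cA}m_g=o(n)$ and, as in Theorem 2 of \cite{pgc}, the eigenvalues of $\bX_g^\T\bX_g/n$ and the coefficients of the active groups are bounded away from zero.

\begin{theorem}
Fix $B\ge1$. Let $\bb^*$ be the estimator that applies $\delta_{c_B,\tau_{m_g}}$ to the $g$th group.
\begin{enumerate}
\item[(a)] Every estimator that respects the budget $B$ has $E_{\bb}V\ge\sum_{g\notin\cA}\alpha_{m_g}(B)$ at every $\bb$.
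\item[(b)] If $\min_gm_g\to\infty$, then $\bb^*$ respects the budget $B$ for large $n$, and it attains the bound in (a) up to a factor $1+o(1)$, uniformly in $\bb$.
\item[(c)] There are estimators that respect the budget $B$ for large $n$ and have $\sup_{\bb}E_{\bb}V\to0$ if and only if
\begin{equation}
\sum_{g=1}^G\alpha_{m_g}(B)\to0.\tag{3.4}
\end{equation}
Under (3.4) and (S), $\bb^*$ is an oracle.
\end{enumerate}
\end{theorem}

\subsection{The empirical Bayes and full Bayes approaches}
For $B=1$ and equal group sizes, (3.3) and (3.4) place the critical group size near
\[
m^*=\frac{2\log G}{1-\log2}\approx6.52\log G .
\]
To this order no careful tuning is needed. Following van der Pas et al.\ (2014) \cite{vdp} and \cite{pgc}, define $\widehat\tau$ by
\begin{equation}
\widehat\tau^{\,2a}=\max\Big\{\frac1G,\ \frac1{k_2G}\sum_{g=1}^G\one\{W_g>k_1\log G\}\Big\},\qquad 2\le k_1\le11,\quad k_2\ge1.\tag{3.5}
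\end{equation}
For $a=1/2$ this is the estimator (2.9) of \cite{pgc}.

\begin{theorem}
Let $G\to\infty$ and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $\min_gm_g\ge(1+\eta)m^*$. Let the common global parameter be any value in $[G^{-1/(2a)},1]$, or have any prior on this interval, or be estimated by (3.5). Then for large $n$ the HT estimator has smaller risk than least squares in every group at every $\bb$. Under (S) it is an oracle.
\item[(b)] Suppose all groups have size $m\to\infty$ with $m\le(1-\eta)m^*$. Then no estimator that respects the budget $1$ satisfies even $P_{\mathbf 0}(\widetilde\bb=\mathbf 0)\to1$.
\end{enumerate}
\end{theorem}

\section{Proofs}

We begin with four lemmas. The first collects known facts.

\begin{lemma}
\begin{enumerate}
\item[(a)] For $x>0$, each of the events $W\ge m+r+2\sqrt{(m+2r)x}+2x$ and $W\le m+r-2\sqrt{(m+2r)x}$ has $P_r$-probability at most $e^{-x}$.
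\item[(b)] For $t\ge m$, $P_0(W>t)\le e^{-mH(t/m)}$. If $t/m$ is also bounded, then $\log P_0(W>t)=-mH(t/m)+O(\log m)$.
\item[(c)] For $m\ge2$, $\ 0\le h_r(w)-\big(\sqrt{rw+m^2/4}-m/2\big)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Lemma 8.1 of Birg\'e (2001) \cite{birge}. The upper bound in (b) is Chernoff's. For the lower bound, integrate $f_0$ over $[t,t+1]$ and use Stirling's formula. For (c), $A$ is the ratio $I_{\nu+1}/I_\nu$ of modified Bessel functions with $\nu=m/2-1$. The bounds of Amos (1974) \cite{amos} give
\[
\sqrt{x^2+(\nu+1)^2}-(\nu+1)\le xI_{\nu+1}(x)/I_\nu(x)\le\sqrt{x^2+\nu^2}-\nu\qquad(\nu\ge0).\qedhere
\]
\end{proof}

By (a) and the Cauchy--Schwarz inequality, there is a constant $K_0$ such that, for large $m$ and $r\le2.5Bm$, the event $\cE_r=\{|W-m-r|<K_0\ell\}$ satisfies
\begin{equation}
P_r(\cE_r^c)\le m^{-8},\qquad E_r[(W+r)\one_{\cE_r^c}]\le m^{-2}.\tag{4.1}
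\end{equation}
Since $rw+m^2/4=(r+m/2)^2+r(w-m-r)$, part (c) gives, for $r\le2.5Bm$ and $w-m-r=O(\ell)$,
\begin{equation}
h_r(w)=r+\frac{r(w-m-r)}{m+2r}+O(\log m).\tag{4.2}
\end{equation}

\begin{lemma}
Fix $K>0$ and put $x=(w-m-r)/\sqrt{vm}$. Uniformly over $|r-Bm|\le K\ell$ and $|w-m-r|\le K\ell$,
\begin{gather*}
h_r(w)/w=c_B+O(\ell/m),\qquad \gamma_r(w)\sim Bc_Bm,\qquad f_r(w)\sim\phi(x)/\sqrt{vm},\\
P_r(W>w)\sim\bar\Phi(x),\qquad E_r[\gamma_r(W)\one\{W>w\}]\sim Bc_Bm\,\bar\Phi(x).
\end{gather*}
\end{lemma}
\begin{proof}
The first two claims follow from (4.2). From $f_r=f_0\Lambda_r$ and (4.2),
\[
(\log f_r)'(w)=\frac{m-2-w+h_r(w)}{2w}=-\frac{w-m-r}{vm}+O\Big(\frac{\log m}{m}\Big).
\]
Since $\ell(\log m)/m\to0$, integration gives $f_r(w)\sim f_r(m+r)e^{-x^2/2}$. The window $|W-m-r|\le K\ell$ has probability tending to one, so $f_r(m+r)\sim(2\pi vm)^{-1/2}$. This proves the third claim.

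For the last two, integrate the preceding approximations over a larger window of half-width $K'\ell$. In the stated range, $\bar\Phi(x)$ is at least a fixed negative power of $m$. By Lemma 1(a) and $\gamma_r\le r$, the contribution from outside the larger window is negligible once $K'$ is large enough.
\end{proof}

The next lemma is a large-group counterpart of the concentration inequalities for $\kappa$ in \cite{gtgc,pgc}.

\begin{lemma}
Let $U=w\kappa$. For large $m$, all $\tau\in(0,1]$ and all $w\ge1.8m$,
\begin{align}
E(U\mid w)&\ge m-C\sqrt m,\tag{4.3}\\
E\{(U-m)^2\mid w\}&\le Cm+Cw^{a+3}\tau^{-2a}e^{-mH(w/m)},\tag{4.4}\\
s_\tau(w)&\le w^{-1}+Cw^a\tau^{2a}e^{mH(w/m)}.\tag{4.5}
\end{align}
\end{lemma}
\begin{proof}
The prior density of $\kappa$ is $\tau^{2a}\kappa^{a-1}(1-\kappa)^{-a-1}L\{(1-\kappa)/(\kappa\tau^2)\}$. The likelihood of $U$ is proportional to $\Psi(u)=e^{-mH(u/m)}$, which has maximum $1$ at $u=m$ and decreases thereafter. Split the range of $U$ into
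\[
S_1=(0,2w/3],\qquad S_2=(2w/3,w-1],\qquad S_3=(w-1,w).
\]
On $S_1$ the argument of $L$ is at least $1/2$. Hence the prior density of $U$ there lies between two constant multiples of $\tau^{2a}w^{-a}u^{a-1}$. The prior probability of $S_1\cup S_2$ is $q=P\{\lambda^2\tau^2\ge1/(w-1)\}\le C\tau^{2a}w^a$.

Since $2w/3\ge1.2m$, the $\chi^2_{m+2a}$ law gives $S_1$ probability at least $1/2$. The posterior density of $U$ on $S_1$ is therefore at most $C$ times the $\chi^2_{m+2a}$ density, and
\[
E\{(U-m)^2\one_{S_1}(U)\mid w\}\le Cm .
\]
As $U>m$ outside $S_1$, this implies (4.3).

The interval $[m,m+1]$ shows that the prior mean of $\Psi(U)$ is at least $C^{-1}\tau^{2a}w^{-a-1}$. Also $\Psi(w-1)\le e^{1/2}\Psi(w)$. Thus
\[
P(U\in S_2\mid w)\le Cw^{2a+1}\Psi(2w/3),\qquad P(U\in S_3\mid w)\le Cw^{a+1}\tau^{-2a}\Psi(w).
\]
We have $\Psi(2w/3)\le e^{-w/C}$, because $H(x)/x$ is bounded away from zero for $x\ge1.2$. Together with $(U-m)^2\le w^2$, these bounds give (4.4).

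Finally, $1-\kappa\le1/w$ on $S_3$, and $P(U\notin S_3\mid w)\le q/\{q+(1-q)\Psi(w)\}\le q/\Psi(w)$. This is (4.5).
\end{proof}

By (4.3), the weight and the threshold $t$ of $\delta_{c,\tau}$ satisfy
\begin{equation}
s_\tau(w)\le1-\frac{m-C\sqrt m}{w}\quad(w\ge1.8m),\qquad\qquad t\ge\frac{m-C\sqrt m}{1-c}\quad(c\ge\tfrac12).\tag{4.6}
\end{equation}
Call $\tau\in(0,1]$ \emph{regular} if $\tau^{2a}\ge e^{-mH(1+1.5B)}$, and put $w_0=(1+2B)m$. Since $H'\ge1/4$ on $[2,\infty)$, we have $mH(w/m)-mH(1+1.5B)\ge w/24$ for $w\ge w_0$. So for regular $\tau$, (4.4) gives
\begin{equation}
E\{(U-m)^2\mid w\}\le Cm\qquad(w\ge w_0).\tag{4.7}
\end{equation}
If $\tau$ has a prior on regular values, the posterior of $\kappa$ is an average of the posteriors for fixed $\tau$. Hence (4.6) and (4.7) remain true. So does (2.2), which holds for any nondegenerate prior on $\kappa$. We write $s$ for the weight in either case.

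The risk of $s(W)\one\{W>t\}Z$ depends on $\theta$ only through $r$. It therefore equals the Bayes risk under the spherical prior:
\begin{align}
\cR(r)&=rP_r(W\le t)+E_r[(r-2sh_r+s^2W)\one\{W>t\}]\tag{4.8}\\
&=R_*(r,t)+E_r[d_r(W)\one\{W>t\}],\qquad d_r(w)=w\{s(w)-h_r(w)/w\}^2.\tag{4.9}
\end{align}
Both $r-2sh_r+s^2w$ and $d_r(w)$ are at most $w+r$. The next lemma shows that the budget can fail only in a narrow range of $r$.

\begin{lemma}
Let $\tau$ be regular, or have a prior on regular values. Use the cut-off $c_B$, and suppose the threshold satisfies $t\le(1+B)m+v\ell$. For large $m$, $\cR(r)<Bm$ unless
\begin{equation}
Bm-1<r<Bm+(K_0+v)\ell\qquad\text{and}\qquad P_r(W>t)\le m^{-1/4}.\tag{4.10}
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Case I: $r\ge2.5Bm$.} By Stein's formula and (2.2), the posterior mean $s(W)Z$ has risk $m+E_r\Delta(W)$, where
\[
w\Delta(w)=2E(U^2\mid w)-\{E(U\mid w)\}^2-2mE(U\mid w).
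\]
Always $\Delta(w)\le2w$. By (4.7), $w\Delta(w)\le-m^2/2$ for $w\ge w_0$. Thresholding adds at most $rP_r(W\le t)$ to the risk, and $t<w_0$. Hence
\[
\cR(r)-m\le-\frac{m^2}{2}E_r\big[W^{-1}\one\{W\ge w_0\}\big]+(2w_0+r)P_r(W<w_0).
\]
Here $m+r-w_0\ge r/5$ and $m+2r\le2.4r$, so Lemma 1(a) gives $P_r(W<w_0)\le e^{-r/240}$. With Markov's inequality this yields $P_r\{w_0\le W\le2(m+r)\}\ge1/4$. Therefore
\[
\cR(r)-m\le-\frac{m^2}{16(m+r)}+4re^{-r/240}<0 .
\]

\textbf{Case II: $r\le2.5Bm$.} On $\cE_r\cap\{W>t\}$, (4.2) and (4.6) give
\[
r-2sh_r+s^2W=Q(s)+O(\ell),\qquad c_B<s\le\frac r{m+r}+O(\ell/m),
\]
where $Q(s)=r(1-s)^2+ms^2$. The function $Q$ decreases up to its minimum at $r/(m+r)$ and has slope $O(m)$ on $[0,1]$. So $Q(s)\le Q(c_B)+O(\ell)$. Moreover
\[
Q(c_B)=\frac{r+B^2m}{(1+B)^2}\le\frac{2.5+B}{(1+B)^2}\,Bm\le\frac78Bm .
\]
From (4.8) and (4.1) we obtain
\[
\cR(r)-Bm\le(r-Bm)P_r(W\le t)-0.1Bm\,P_r(W>t)+m^{-2}.
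\]
The right side is negative if $r\le Bm-1$. It is negative if $r\ge Bm+(K_0+v)\ell$, since then $P_r(W\le t)\le m^{-8}$. Between these values the first term is $O(\ell)$, so the right side is negative if $P_r(W>t)>m^{-1/4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
The quantity $R_*(r,0)$ is the Bayes risk under the spherical prior. Comparison with the linear rule $rZ/(m+r)$ gives
\begin{equation}
R_*(r,0)\le mr/(m+r)<m.\tag{4.11}
\end{equation}
Also $R_*(r,t)$ is continuous and nondecreasing in $t$, and tends to $r$ as $t\to\infty$. So the supremum in (2.5) is finite and attained.

Let $\delta\in\cC_m(B)$ and $\psi(z)=P(\delta\ne0\mid Z=z)$. Choose $t\in[0,\infty]$ with $P_0(W>t)=E_0\psi$. Under the spherical prior the action $0$ has loss $r$, and every action has posterior expected loss at least $r-\gamma_r(W)$. Hence, for every $r$,
\[
Bm\ge r-E_0[\gamma_r\Lambda_r\psi]\ge r-E_0[\gamma_r\Lambda_r\one\{W>t\}]=R_*(r,t).
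\]
The second inequality is the Neyman--Pearson lemma, since $\gamma_r\Lambda_r$ is nondecreasing in $W$. Thus $t\le t_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems 1 and 2}]
\textbf{Step 1: the values of $r$ that determine $t_m$.} We claim that for large $m$,
\begin{equation}
t\le(1+B)m+v\ell\ \text{ and }\ R_*(r,t)>Bm\quad\Longrightarrow\quad Bm<r\le Bm+2v\ell.\tag{4.12}
\end{equation}
The lower bound holds because $R_*(r,t)\le r$. If $r>Bm+2v\ell$, then $m+r-t\ge(r-Bm)/2$. By (4.11), $\gamma_r\le r$ and Lemma 1(a),
\[
R_*(r,t)\le m-\frac{m^2}{m+r}+r\exp\Big\{-\frac{(r-Bm)^2}{16(m+2r)}\Big\}.
\]
The last term is $o(m)$ if $r\le2Bm$, and at most $re^{-r/160}$ otherwise. In both cases $R_*(r,t)<m$, which proves the claim.

\textbf{Step 2: proof of (3.1).} Fix a real $z\ne0$. Put $b=\{\log(m/D_B)+z\}^{1/2}$ and $t=(1+B)m+b\sqrt{vm}$. Write $r=Bm+u\sqrt{vm}$. By (4.12), $t\le t_m$ if and only if
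\begin{equation}
\inf_{0<u\le2\sqrt{v\log m}}\ \frac{E_r[\gamma_r(W)\one\{W>t\}]}{u\sqrt{vm}}\ \ge1.\tag{4.13}
\end{equation}
By Lemma 2 the ratio is $(1+o(1))Bc_B\sqrt{m/v}\;\bar\Phi(b-u)/u$, uniformly in $u$.

For $u\le b^{-1/2}$, Mills' ratio gives $\bar\Phi(b-u)/u\sim\phi(b)e^{bu}/(bu)$ uniformly. The last expression has minimum $e\phi(b)$, at $u=1/b$. For the remaining $u$,
\[
\frac{\bar\Phi(b-u)}{u}\ge\frac{\bar\Phi(b-b^{-1/2})}{Cb}\ge\frac{e^{\sqrt b}\phi(b)}{Cb^2},
\]
which is of larger order. So the infimum in (4.13) is asymptotic to
\[
Bc_B\sqrt{m/v}\;e\phi(b)=\sqrt{m/D_B}\;e^{-b^2/2}=e^{-z/2}.
\]
For large $m$ we conclude that $t\le t_m$ if $z<0$, and $t>t_m$ if $z>0$. This is (3.1).

\textbf{Step 3: the choice of $\tau_m$.} Put $t'=t_m-\varepsilon_m$ and $\tau_m=\sup\{\tau\in(0,1]:s_\tau(t')\le c_B\}$. By (4.5), this set contains every $\tau$ with $\tau^{2a}\le C^{-1}m^{-a}e^{-mH(t'/m)}$. Conversely, if $s_\tau(t')\le c_B$, then (3.1) gives $E(U\mid t')\ge t'/(1+B)\ge m+\ell/C$. Since $\ell^2/m\to\infty$, (4.4) then forces $\tau^{2a}\le Cm^{a+3}e^{-mH(t'/m)}$. Thus $0<\tau_m<1$ and
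\begin{equation}
2a\log\tau_m=-mH(t'/m)+O(\log m).\tag{4.14}
\end{equation}
By continuity in $\tau$, the threshold at $\tau_m$ equals $t'$. Every $\tau\in[\tau_m,1]$ has threshold $t\le t'$, and is regular because $t'/m\to1+B$.

\textbf{Step 4: proof of Theorem 2(a).} Let $\tau\in[\tau_m,1]$. By Lemma 4 we may assume (4.10). Then $t$ and $t_m$ are within $O(\ell)$ of $m+r$, by (4.6) and (3.1).

On $\cE_r\cap\{W>t\}$, the selection rule and (4.6) give $c_B<s\le c_B+O(\ell/m)$. Lemma 2 gives $h_r(W)/W=c_B+O(\ell/m)$. Hence $d_r(W)\le C\log m$ on this event. This is the step that needs the cut-off to be $c_B$.

Put $p_1=P_r(t<W\le t_m)$ and $p_2=P_r(W>t_m)$. We have $R_*(r,t_m)\le Bm$. Since $Bc_B\ge1/2$, Lemma 2 gives $\gamma_r\ge m/3$ on $(t,t_m]$. So $R_*(r,t)\le Bm-mp_1/3$. By (4.9) and (4.1),
\begin{equation}
\cR(r)-Bm\le-\tfrac14mp_1+Cp_2\log m+m^{-2}.\tag{4.15}
\end{equation}
Let $x=(t_m-m-r)/\sqrt{vm}$. Since $\bar\Phi(x)\sim p_2\le m^{-1/4}$, we have $x\ge1$, and so $\phi(x)\ge\bar\Phi(x)$. By Lemma 2,
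\[
mp_1\ge mP_r(t'<W\le t_m)\sim\frac{m\varepsilon_m\phi(x)}{\sqrt{vm}}\ge C^{-1}p_2(\log m)^2 .
\]
Finally, $r>Bm-1$ and (3.1) give $x^2\le\log m+O(1)$, so that $p_2\ge1/m$. The right side of (4.15) is therefore negative for large $m$.

\textbf{Step 5: the remaining claims.} For $m\ge2$ and $w>\varepsilon_m$ we have $f_0(w-\varepsilon_m)\le e^{\varepsilon_m/2}f_0(w)$. With Proposition 1 and Step 4, this gives
\[
P_0(W>t_m)\le\alpha_m(B)\le P_0(\delta_{c_B,\tau_m}\ne0)=P_0(W>t')\le e^{\varepsilon_m/2}P_0(W>t_m).
\]
This proves (3.2) and Theorem 2(b). The order of $\tau_m$ follows from (4.14) and Lemma 1(b). Since $H'(1+B)=c_B/2$, Lemma 1(b) also gives
\[
\log\{1/\alpha_m(B)\}=mH(1+B)+\tfrac12c_B\{t_m-(1+B)m\}+O(\log m).
\]
Now (3.3) follows from (3.1), because $\log m=o(\sqrt{m/\log m})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 3}]
(a) If $c>c_B$, then $1/(1-c)>1+B$. By (4.6) and (3.1), the threshold exceeds $t_m$ for large $m$ and every $\tau$. Proposition 1 then excludes $\delta_{c,\tau}$ from $\cC_m(B)$.

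(b) Fix $0<\zeta<8(c_B-c)^3/(3c_B^2)$, so that $\zeta<8$. Let $\delta_{c,\tau}\in\cC_m(B)$ have threshold $t$. Then $t\le t_m$ by Proposition 1. We show that $t\le t_m-\zeta$ for large $m$.

Suppose not. Then $R_*(r,t+\zeta)>Bm$ for some $r$, and $|r-Bm|\le2v\ell$ by (4.12). By Lemma 2, uniformly for $w\in[t,t+8]$, we have $f_r(w)\sim f_r(t)$, $h_r(w)/w\to c_B$ and $\gamma_r(w)\sim(1+B)c_B^2m$. Hence
\[
R_*(r,t+\zeta)-R_*(r,t)\sim(1+B)mf_r(t)\,\zeta c_B^2 .
\]
On the other hand, (2.2) gives $s_\tau(t+y)\le c+y/8$ for $y\ge0$. Therefore
\[
E_r[d_r(W)\one\{W>t\}]\ge(1+o(1))(1+B)mf_r(t)\int_0^{8(c_B-c)}(c_B-c-y/8)^2\,dy .
\]
The integral equals $8(c_B-c)^3/3$, which exceeds $\zeta c_B^2$. By (4.9), $\cR(r)>R_*(r,t+\zeta)>Bm$, a contradiction.

For $w\ge t_m$,
\[
f_0(w-\zeta)/f_0(w)\ge e^{\zeta/2}(1-\zeta/t_m)^{m/2-1}\to e^{\zeta c_B/2}.
\]
With (3.2), this gives $P_0(W>t)\ge(e^{\zeta c_B/2}-o(1))\alpha_m(B)$. Letting $\zeta$ increase to its upper limit completes the proof.
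\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4}]
Fix $g\notin\cA$ and hold the coefficients of the other groups at their true values. The component of $\mathbf y$ orthogonal to the columns of $\bX_g$ is independent of $Z_g$, and its law does not involve $\theta_g$. So $\widetilde\bb_g$ defines a randomized estimator in $\cC_{m_g}(B)$. Summing (2.4) over $g\notin\cA$ gives (a). Part (b) follows from Theorem 2.

In (c), necessity is (a) at $\bb=\mathbf 0$. Since every $\alpha_m(B)$ is positive, (3.4) implies $\min_gm_g\to\infty$, and sufficiency follows from (b).

Now assume (S). Then $r_g/m_g\to\infty$ uniformly over $\cA$. By Lemma 1(a),
\[
\sum_{g\in\cA}P(W_g<r_g/2)\le\sum_{g\in\cA}e^{-r_g/32}\le\sum_{g\in\cA}32/r_g\to0 .
\]
If $W_g\ge r_g/2$, then $W_g>(1+2B)m_g$ for large $n$, and the group is selected. So the expected number of missed groups tends to zero. On the same event, (4.7) shows that the estimate $\delta_g$ of $\theta_g$ satisfies
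\[
\|\delta_g-Z_g\|^2=\{E(U\mid W_g)\}^2/W_g\le8m_g^2/r_g .
\]
Thus $\|\delta_\cA-Z_\cA\|\to0$ in probability. By block orthogonality,
\[
\boldsymbol\xi^\T(\bX_\cA^\T\bX_\cA)^{1/2}(\bb^*_\cA-\bb_\cA)=\sigma\boldsymbol\xi^\T(Z_\cA-\theta_\cA)+\sigma\boldsymbol\xi^\T(\delta_\cA-Z_\cA).
\]
The first term is exactly $\mathcal N(0,\sigma^2)$ and the second tends to zero in probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 5}]
(a) Here $B=1$ and $m^*=\log G/H(2)$. Fix $g$ and write $m=m_g$. Every $\tau\in[G^{-1/(2a)},1]$ satisfies $\tau^{-2a}\le e^{mH(2)/(1+\eta)}$. So it is regular, and (4.4) gives $E(U\mid w)\le m+C\sqrt m$ for $2m\le w\le3m$. Together with (4.6), this shows that the threshold satisfies
\begin{equation}
|t-2m|\le C\sqrt m,\tag{4.16}
\end{equation}
both for such $\tau$ and for any prior on such values.

Condition on $\{Z_h:h\ne g\}$. The full Bayes estimator of group $g$ is then the single-group HT estimator whose prior on $\tau$ is the posterior given the other groups. In the empirical Bayes case, $\widehat\tau$ takes a single value $\tau'$ on $\{W_g>k_1\log G\}$. On the complement, $W_g\le11H(2)m<1.7m$, so by (4.16) both the estimator and $\delta_{1/2,\tau'}$ vanish. Thus the estimator equals $\delta_{1/2,\tau'}$.

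In all three cases Lemma 4 applies conditionally. For $r$ in the interval in (4.10), Lemma 2 and (4.16) bound $P_r(W>t)$ away from zero. So (4.10) never holds, and the conditional risk is below $m$ at every $\theta_g$. The same is then true of the unconditional risk.

By Lemma 1(b) and (4.16), an inactive group is selected with probability at most $e^{-mH(2)+C\sqrt m}\le G^{-1-\eta/2}$. Hence $E_{\bb}V\to0$. The active groups are treated as in the proof of Theorem 4, which used only (4.7) and the bound $t\le w_0$.

(b) We use the truncated second moment method; see Ingster and Suslina (2003) \cite{is}. Choose $1<\rho<\rho'$ with $H(1+\rho')<H(2)/(1-\eta)$. Put $r=\rho m$ and $w_1=(1+\rho')m$. Since $\Lambda_r$ is nondecreasing and $E_0\Lambda_r=1$, Lemma 1(b) gives $\Lambda_r(w_1)\le1/P_0(W>w_1)=o(G)$.

Choose one group uniformly at random, draw its $\theta_g$ uniformly from the sphere $\|\theta_g\|^2=r$, and set the other groups to zero. The resulting law $\bar P$ of the data has density $G^{-1}\sum_g\Lambda_r(W_g)$ with respect to $P_{\mathbf 0}$. Let $F=\{\widetilde\bb\ne\mathbf 0\}$. Truncate each summand to $\{W_g\le w_1\}$. Independence and the Cauchy--Schwarz inequality give
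\[
\bar P(F)\le P_r(W>w_1)+\big[P_{\mathbf 0}(F)\{1+\Lambda_r(w_1)/G\}\big]^{1/2}.
\]
If $P_{\mathbf 0}(F)\to0$, then $\bar P(F)\to0$. The average risk in the chosen group is then at least $r\bar P(F^c)=(\rho-o(1))m>m$. This contradicts the budget.
\end{proof}

\section{Concluding Remarks}

The cut-off one half was introduced by analogy with inclusion probabilities. For large groups it has an exact frequentist meaning. It is the only cut-off for which thresholding the posterior mean under the global-local $g$-prior can give, asymptotically, the sparsest estimator that is never worse than least squares. A cut-off $c>1/2$ plays the same role for an analyst who accepts a worst-case risk of $c/(1-c)$ times that of least squares. The tail index $a$ and the function $L$ affect the right value of $\tau$, but not the right cut-off.

The results have three limitations. As in the theory of \cite{pgc}, the design is block orthogonal and the variance is known. The risk bounds hold at every parameter value, but only for $m$ beyond a prior-dependent constant that we have not computed. Finally, the empirical Bayes and full Bayes rules are shown to be optimal only to first order in the group size. The factor $1+o(1)$ in Theorem 4 is proved for the deterministic choice $\tau_{m_g}$, and we do not know whether a prior on $\tau$ that ignores the group sizes can achieve it.

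\begin{thebibliography}{99}
\bibitem{amos} Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. \emph{Mathematics of Computation}, 28, 239--251.
\bibitem{bcv} Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.
\bibitem{bar} Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.
\bibitem{ber} Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In \emph{Research Developments in Probability and Statistics}, 91--110. VSP.
\bibitem{bic} Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 511--528. Academic Press.
\bibitem{birge} Birg\'e, L. (2001). An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes 36, 113--133.
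\bibitem{cai} Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{The Annals of Statistics}, 27, 898--924.
\bibitem{cps} Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, 97, 465--480.
\bibitem{dg} Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. \emph{Bayesian Analysis}, 8, 111--132.
\bibitem{gtgc} Ghosh, P., Tang, X., Ghosh, M. and Chakrabarti, A. (2016). Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. \emph{Bayesian Analysis}, 11, 753--796.
\bibitem{hw} He, V. X. and Wand, M. P. (2024). The grouped horseshoe distribution and its statistical properties. arXiv:2407.11423.
\bibitem{hl} Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{The Annals of Mathematical Statistics}, 23, 396--407.
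\bibitem{is} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem{lp} Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142, 201--211.
\bibitem{mp} Marchand, \'E. and Perron, F. (2001). Improving on the MLE of a bounded normal mean. \emph{The Annals of Statistics}, 29, 1078--1093.
\bibitem{mar} Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.
\bibitem{pgc} Paul, S., Ghosh, P. and Chakrabarti, A. (2023). Consistent group selection using global-local shrinkage priors in high dimensions. arXiv:2302.04715.
\bibitem{pgc25} Paul, S., Ghosh, P. and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.
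\bibitem{sal} Salomond, J.-B. (2017). Risk quantification for the thresholding rule for multiple testing using Gaussian scale mixtures. arXiv preprint.
\bibitem{smr} Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. \emph{The Annals of Mathematical Statistics}, 43, 1481--1490.
\bibitem{stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{The Annals of Statistics}, 9, 1135--1151.
\bibitem{tang} Tang, X., Ghosh, M., Xu, X. and Ghosh, P. (2018). Bayesian variable selection and estimation based on global-local shrinkage priors. \emph{Sankhya A}, 80, 215--246.
\bibitem{vdp} van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electronic Journal of Statistics}, 8, 2585--2618.
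\bibitem{yang} Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika}, 92, 937--950.
\bibitem{zh} Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{The Annals of Statistics}, 33, 101--125.
\end{thebibliography}

\end{document}
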